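\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\textbf{Count the Noise Dimensions!\\ The Exact Threshold for Shortcut Learning by Max-Margin Classifiers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained with cross-entropy can rely on a shortcut even though another feature determines the label.
\citet{puli} proved this for the max-margin classifier in a linear task with $n$ samples, $k$ of which contradict the shortcut.
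They require $k<n/10$, dimension $d\gtrsim k\log n$, and a shortcut of scale $B\gtrsim\sqrt{d/k}$.
Which of these conditions are needed?
We find the exact boundary.
The critical scale is $(1-2k/n)^{-1/2}$, whatever the dimension.
Below it, the shortcut does not dominate.
Above it, the shortcut dominates precisely when $d$ exceeds an explicit critical dimension $D\asymp k\log(n/k)$.
This rule errs with probability at most $C\exp(-c(\sqrt d-\sqrt D)^2)$, uniformly over all $n,k,d,B$ away from the critical scale.
When $k$ is proportional to $n$, the transition has a Gaussian profile whose variance we compute.
In particular, shortcut learning occurs without overparameterization at a fixed shortcut strength, a regime that the earlier theorem cannot reach.
\end{abstract}

\section{Introduction}

A shortcut is a feature that predicts the label on most training samples but whose relationship with the label can change at test time \citep{geirhos}.
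In perception tasks the covariates also contain a \emph{stable} feature that determines the label, so the shortcut carries no extra information.
Trained models often use it anyway.

\citet{puli} traced this behavior to margin maximization.
On separable data, gradient descent on the log-loss converges in direction to the max-margin classifier \citep{soudry}.
In a linear perception task, their main theorem shows that this classifier can favor the shortcut and use noise to memorize the samples that the shortcut gets wrong.
The theorem gives sufficient conditions only.
It needs a shortcut that is right on more than $90\%$ of the samples and whose scale grows with the dimension.
It also needs a dimension of order $k\log n$, where $k$ counts the samples on which the shortcut is wrong, and the constant in its proof exceeds $10^6$.
So when does margin maximization actually prefer the shortcut?

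We answer this question for the same task and the same notion of shortcut dependence.
There is a critical scale for the shortcut and, above that scale, a critical dimension given by two scalar equations.
We prove finite-sample bounds on both sides of each threshold.
They allow $k$ to range from $1$ to any fixed fraction of $n$ below one half, and they put no restriction on $d/n$.

We then look inside the transition.
When $k$ is proportional to $n$, the probability of shortcut learning follows a Gaussian distribution function across a window of order $\sqrt n$ dimensions.
This shows that the window in the finite-sample bounds has the right order.

\section{When maximizing margins leads to shortcut learning}

\paragraph{Setup.}
We use the linear perception task of \citet{puli}.
The label $y$ is uniform on $\{-1,1\}$.
The shortcut $z$ equals $y$ with probability $\rho$ and $-y$ otherwise.
With independent noise $\delta$, the covariates are
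\begin{equation}\label{eq:dgp}
x=[Bz,\;y,\;\delta]\in\R^d,\qquad \delta\sim\cN(0,I_{d-2}).
\end{equation}
The $n$ training samples split into the \emph{shortcut group} $S=\{i:z_i=y_i\}$ and the \emph{leftover group} $L=\{i:z_i\ne y_i\}$, of sizes $m=n-k$ and $k$.
Probabilities are conditional on $k$ unless we say otherwise.
The max-margin classifier $w^*=[w_z^*,w_y^*,w_e^*]$ minimizes $\|w\|$ subject to $y_iw^\top x_i\ge1$ for all $i$.
Shortcut learning is the event
\[
\cE=\{Bw_z^*>w_y^*\}.
\]
Test accuracy on the leftover group is $\Phi((w_y^*-Bw_z^*)/\|w_e^*\|)$, where $\Phi$ is the standard normal distribution function.
So $\cE$ is exactly the event that this accuracy is worse than chance.
Theorem 1 of \citet{puli} gives constants $C_1,C_2$ such that $\PP(\cE)\ge1-1/(3n)$ for large $n$ whenever
\begin{equation}\label{eq:old}
0<k<n/10,\qquad d\ge C_1k\log(3n),\qquad B>C_2\sqrt{d/k}.
\end{equation}

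\subsection{The critical scale and the critical dimension}

For $B\le1$ the event $\cE$ never occurs (Lemma~\ref{lem:reduce}), so let $B>1$.
With $Z\sim\cN(0,1)$, define
\[
\theta=\frac{1-B^{-2}}2,\qquad
\kappa=\frac{1-\theta}{\theta}=\frac{B^2+1}{B^2-1},\qquad
\psi_1(t)=\E(t-Z)_+,\qquad \psi_2(t)=\E(t-Z)_+^2.
\]
When $k/n<\theta$, which means $k<n/2$ and $B>(1-2k/n)^{-1/2}$, the equations
\begin{equation}\label{eq:crit}
m\,\psi_1(s)=\kappa k\,\psi_1(t),\qquad (t-s)\big((1-\theta)s+\theta t\big)=2
\end{equation}
have a unique solution $(s_*,t_*)$ (Lemma~\ref{lem:curve}).
The \emph{critical dimension} is
\begin{equation}\label{eq:D}
D=m\,\psi_2(s_*)+k\,\psi_2(t_*).
\end{equation}

\begin{thm}\label{thm:main}
For every $\gamma\in(0,1/2)$ there are constants $C,c>0$, depending only on $\gamma$, such that the following holds for all integers $1\le k<n$ and $d\ge3$ and all $B>1$.
\begin{enumerate}
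\item[(a)] If $k/n\le\theta-\gamma$, then $c\,k\log(n/k)\le D\le C\,k\log(n/k)$, and
\begin{align*}
\PP(Bw_z^*>w_y^*)&\ge1-C\exp\big(-c(\sqrt d-\sqrt D)^2\big)&&\text{if }d\ge D,\\
\PP(Bw_z^*>w_y^*)&\le C\exp\big(-c(\sqrt d-\sqrt D)^2\big)&&\text{if }d\le D.
\end{align*}
\item[(b)] If $k/n\ge\theta+\gamma$, then $\PP(Bw_z^*>w_y^*)\le C\exp(-c(n+d))$.
\end{enumerate}
\end{thm}

Appendix~\ref{app} contains the proof; the intuition is as follows.
The shortcut dominates exactly when the leftover group carries less than a share $\theta$ of the dual weight.
By convexity, this can be tested with one derivative at the share $\theta$.
The test reads $(t-s)((1-\theta)s+\theta t)>2$, where $s$ and $t$ are the margins that the best unit vector of noise weights attains on the two groups.
A noise direction chosen without seeing the data gives standard normal margins.
Lifting those margins up to $s$ and $t$ takes about $m\psi_2(s)+k\psi_2(t)$ dimensions.
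The dual weight of a sample is proportional to its lift, so fixing the share gives the first equation in \eqref{eq:crit}.

Three consequences follow.

\textbf{First, the scale of the shortcut need not grow with the dimension.}
Take $\gamma=1/4$.
Part (a) then covers every $k<n/10$ and every $B\ge2$, and it gives an absolute constant $C'$ such that
\[
d\ge C'k\log(n/k)\quad\Longrightarrow\quad \PP(\cE)\ge1-Ce^{-cd/4}.
\]
For large $C_1$ and $C_2=1$, the conditions \eqref{eq:old} imply these ones and make the failure probability smaller than $1/(3n)$.
Thus Theorem~\ref{thm:main} contains the theorem of \citet{puli}.
It also reaches shortcuts that are only slightly better than chance, and it supplies the converse.

\textbf{Second, shortcuts of fixed strength are learned without overparameterization.}
For fixed $\rho<1$, the conditions \eqref{eq:old} force $d\gtrsim n\log n$.
The true threshold is linear in $n$.

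\begin{corr}\label{cor:prop}
Fix $\rho\in(0,1)$ and $B>1$, draw $n$ samples from \eqref{eq:dgp} without conditioning on $k$, and let $n\to\infty$.
If $B^2(2\rho-1)<1$, then $\PP(\cE)\to0$ uniformly in $d$.
If $B^2(2\rho-1)>1$, let $\tau_*$ be the value of $D/n$ at $k/n=1-\rho$, and suppose $d/n\to\tau\in[0,\infty]$.
Then $\PP(\cE)\to1$ if $\tau>\tau_*$, and $\PP(\cE)\to0$ if $\tau<\tau_*$.
\end{corr}

For $\rho=0.9$ and $B=10$, solving \eqref{eq:crit} numerically gives $s_*\approx-0.39$, $t_*\approx2.05$ and $\tau_*\approx0.75$.

\textbf{Third, a logarithm is needed when the leftover group is rare, and its constant is explicit.}

\begin{corr}\label{cor:rare}
Fix $B>1$ and $\epsilon\in(0,1)$, and let $n/k\to\infty$, where $k\ge1$ may stay bounded. Then
\[
D=(2+o(1))\Big(\frac{B^2+1}{B^2-1}\Big)^2k\log\frac nk .
\]
Moreover, $\PP(\cE)\to1$ if $d\ge(1+\epsilon)D$, and $\PP(\cE)\to0$ if $d\le(1-\epsilon)D$.
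\end{corr}

\section{Inside the transition to shortcut learning}

Theorem~\ref{thm:main} confines the transition to $d=D\pm O(\sqrt D)$.
We now describe what happens in this window when both groups have size proportional to $n$.
Let $H_*=(1-\theta)s_*+\theta t_*$ and $g_*=t_*-s_*$, and set
\begin{gather*}
J_S=m\Phi(s_*),\qquad J_L=k\Phi(t_*),\qquad M=k\psi_1(t_*)/\theta,\\
A_1=\theta J_S-(1-\theta)J_L,\qquad A_2=\theta^2J_S+(1-\theta)^2J_L,\qquad
\nu=\frac{2MH_*}{g_*A_2+H_*A_1},\\
V=m\Var\big[(s_*-Z)_+^2-\nu\theta(s_*-Z)_+\big]
+k\Var\big[(t_*-Z)_+^2+\nu(1-\theta)(t_*-Z)_+\big]-2D.
\end{gather*}

\begin{thm}\label{thm:profile}
Fix $\gamma\in(0,1/4)$.
For all $n,k,B$ with $\gamma\le k/n\le\theta-\gamma$ we have $cn\le V\le Cn$, where $C,c>0$ depend only on $\gamma$.
Uniformly over such $k$ and $B$,
\[
\sup_{d\ge3}\left|\PP(Bw_z^*>w_y^*)-\Phi\Big(\frac{d-D}{\sqrt V}\Big)\right|\longrightarrow0\qquad\text{as }n\to\infty.
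\]
\end{thm}

The proof is in Appendix~\ref{app:profile}.
\textbf{In this regime the window of Theorem~\ref{thm:main} cannot be narrowed by more than a constant factor.}
For $k/n=0.1$ and $B=10$, the formula gives $V\approx1.46\,n$.

\section{Related work}

The closest work is \citet{puli}.
The task, the event $\cE$, and the use of convex duality to study it are theirs.
The mechanism in which a model fits the majority with a spurious feature and memorizes the minority with noise appears earlier in \citet{sagawa}, for overparameterized models.
\citet{nagarajan} give geometric conditions under which the max-margin classifier puts positive weight on a shortcut.
\citet{chaudhuri} explain the effect of group imbalance through the extremes of the larger group; the same effect produces the logarithm in Corollary~\ref{cor:rare}.
Among later studies, \citet{holstege} analyze the max-margin classifier after whitening, \citet{lim} show that shortcuts can survive margin control, and \citet{labonte} analyze stochastic gradient descent in an XOR model.
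To our knowledge, no earlier work determines the boundary of $\cE$.

Exact asymptotics for margins go back to \citet{gardner}, and \eqref{eq:D} is a two-group form of her capacity formula.
The Gaussian min-max method \citep{gordon,stojnic,toh} has given limits for max-margin classifiers when $d$ and $n$ grow proportionally \citep{montanari}, including under group and class imbalance \citep{kini,lyu}.
The picture of Gaussian margins lifted to a floor under a shared budget is explicit in \citet{lyu}.
We expect that these methods could also yield the constant $\tau_*$ of Corollary~\ref{cor:prop}.
Their limit theorems do not give bounds that are uniform down to $k=1$ or the width and shape of the transition.

Our proof uses the min-max comparison together with a density calculation done one face of a polytope at a time.
Decompositions over faces are classical for random projections of polytopes \citep{affentranger,donoho}, where a threshold of the form $2k\log(n/k)$ also arises.
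Square-root windows and Gaussian profiles are known for phase transitions in convex signal recovery \citep{amelunxen,goldstein}, and they are the model for the form of our two theorems.

\section{Discussion}

Two quantities decide whether the max-margin classifier prefers the shortcut in the linear perception task.
The product $B^2(1-2k/n)$ must exceed $1$, and the dimension must exceed $D$.
The first condition says how much rebalancing is enough.
Once the leftover share exceeds $\theta$ by a fixed amount, adding noise dimensions cannot make the shortcut dominate, except with exponentially small probability.

The results have limits.
The constants degrade as $k/n$ approaches $\theta$, and we do not treat $k/n-\theta\to0$.
The proofs use the Gaussian noise in \eqref{eq:dgp}.
They also concern the limit of training.
The main linear simulation of \citet{puli} finds below-chance accuracy after finitely many epochs with $n=1000$, $\rho=0.9$, $B=10$ and $d=300$, whereas $D\approx750$ there.
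Our constants are not explicit, so this comparison is not a theorem at $n=1000$.
It does suggest that finite training favors the shortcut on a larger region than the max-margin limit does, and finding that region is a natural next step.

\appendix

\section{Appendix: Proofs of Theorem~\ref{thm:main}, Corollaries~\ref{cor:prop} and~\ref{cor:rare}, and Theorem~\ref{thm:profile}}\label{app}

Write $p=d-2$ and $\Lambda=\log(n/k)$.
The positive constants $C,c$, and those implicit in $\asymp$, depend only on $\gamma$ and may change between lines.
Let $G\in\R^{n\times p}$ have rows $y_i\delta_i$.
Given the labels and the groups, its entries are independent standard normals.

The \emph{height} and \emph{gap} of a pair $(s,t)$ are $H=(1-\theta)s+\theta t$ and $g=t-s$.
They inherit the subscript or accent of the pair.
Since $t=H+(1-\theta)g$ and $\theta<1/2$,
\begin{equation}\label{eq:basic}
H>0\ \text{ and }\ Hg\ge2\quad\Longrightarrow\quad t\ge H+g/2\ge2,\qquad 0<g\le2t,\qquad H\ge1/t.
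\end{equation}

\subsection{Helper lemmas}

\subsubsection{Reducing shortcut learning to two noise margins}

For $\vartheta\in[0,1]$, let $P_\vartheta=\{\lambda\in\R_+^n:\sum_S\lambda_i=1-\vartheta,\ \sum_L\lambda_i=\vartheta\}$.
Let $\hat\lambda$ minimize $\|G^\top\lambda\|$ over $P_\theta$, with minimum $\hat H$.
The point $G^\top\hat\lambda$ is unique.
When $\hat H>0$, put
\[
\hat u=G^\top\hat\lambda/\hat H,\qquad \hat s=\min_{i\in S}(G\hat u)_i,\qquad \hat t=\min_{i\in L}(G\hat u)_i .
\]
The optimality condition for $\hat\lambda$ says that it is supported on indices attaining these minima.
So $\hat H=\hat\lambda^\top G\hat u$ is indeed the height of $(\hat s,\hat t)$.

\begin{lemma}\label{lem:reduce}
If $B\le1$, then $\cE$ is empty. If $B>1$, then $\cE=\{\hat H>0,\ \hat H\hat g>2\}$.
\end{lemma}

\begin{proof}
By the standard duality \citep[see][]{bennett}, $w^*$ is a positive multiple of the point of $\operatorname{conv}\{y_ix_i\}$ nearest the origin.
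Weights $\lambda\in P_\vartheta$ give the point $[B(1-2\vartheta),1,G^\top\lambda]$.
So $Bw_z^*/w_y^*=B^2(1-2\vartheta^*)$ and $w_y^*>0$, where $\vartheta^*$ minimizes $F(\vartheta)=B^2(1-2\vartheta)^2+f(\vartheta)^2$ on $[0,1]$ and
\[
f(\vartheta)=\min_{\lambda\in P_\vartheta}\|G^\top\lambda\|
=\max_{\|u\|\le1}\Big[(1-\vartheta)\min_S(Gu)_i+\vartheta\min_L(Gu)_i\Big].
\]
This proves the claim for $B\le1$, and it shows $\cE=\{\vartheta^*<\theta\}$ for $B>1$.

The function $f$ is nonnegative, convex and Lipschitz, so $F$ is strictly convex.
The first term of $F$ has derivative $-4$ at $\theta$.
If $f(\theta)=\hat H=0$, then $F'(\theta)=-4$.
If $\hat H>0$, every maximizer $u$ at $\theta$ satisfies $u^\top G^\top\hat\lambda\ge\hat H$, and so equals $\hat u$.
Danskin's theorem then gives $f'(\theta)=\hat g$ and $F'(\theta)=2\hat H\hat g-4$.
Finally, $\vartheta^*<\theta$ if and only if $F'(\theta)>0$.
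\end{proof}

\subsubsection{Replacing the noise matrix by a vector}

Let $\xi\sim\cN(0,I_n)$ and define
\[
X(s)=\sum_S(s-\xi_i)_+,\qquad Y(t)=\sum_L(t-\xi_i)_+,\qquad
N(s,t)=\Big(\sum_S(s-\xi_i)_+^2+\sum_L(t-\xi_i)_+^2\Big)^{1/2}.
\]
For $r>0$, let $(s_r,t_r)$ solve
\begin{equation}\label{eq:aux}
X(s_r)=\kappa Y(t_r),\qquad N(s_r,t_r)=r.
\end{equation}
Each positive common value of $X(s)$ and $\kappa Y(t)$ determines $s$ and $t$.
Both increase continuously with that value, and $N$ increases strictly from $0$ to $\infty$.
So the solution exists and is unique, and $s_r,t_r,H_r$ increase with $r$.

Let $\eta_i=(s_r-\xi_i)_+$ on $S$ and $\eta_i=(t_r-\xi_i)_+$ on $L$.
Then $\|\eta\|=r$ and $\eta/\sum_i\eta_i\in P_\theta$.
The vector $\xi+\eta$ has group minima $s_r$ and $t_r$, and it attains them at every index in the support of $\eta$.

\begin{lemma}\label{lem:cgmt}
Let $\chi$ be the norm of a standard normal vector in $\R^p$, independent of $\xi$. For all $a\in\R$,
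\[
\PP(\hat H<a)\le2\,\PP((H_\chi)_+\le a),\qquad \PP(\hat H>a)\le2\,\PP((H_\chi)_+>a).
\]
\end{lemma}

\begin{proof}
We use the convex Gaussian min-max theorem \citep[Theorem 3]{toh}.
For compact convex sets $P\subset\R^n$ and $U\subset\R^p$, and $\xi'\sim\cN(0,I_p)$ independent of $\xi$, let
\[
\Psi=\min_{\lambda\in P}\max_{u\in U}\lambda^\top Gu,\qquad
\Psi'=\min_{\lambda\in P}\max_{u\in U}\big(\|\lambda\|\,u^\top\xi'+\|u\|\,\lambda^\top\xi\big).
\]
The theorem states that $\PP(\Psi<a)\le2\PP(\Psi'\le a)$ and $\PP(\Psi>a)\le2\PP(\Psi'\ge a)$.
Applying the second bound at $a'\downarrow a$ makes its right-hand event strict.

Take $P=P_\theta$ and let $U$ be the unit ball.
Then $\Psi=\hat H$ and $\Psi'=\min_\lambda(\chi\|\lambda\|+\lambda^\top\xi)_+$ with $\chi=\|\xi'\|$.
For $\lambda\in P_\theta$ we have $r\|\lambda\|+\lambda^\top\xi\ge\lambda^\top(\eta+\xi)\ge H_r$, with equality when $\lambda\propto\eta$.
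So $\Psi'=(H_\chi)_+$.
\end{proof}

Lemma~\ref{lem:cgmt} controls the height. To control the gap, we compare densities.
Take $r=\sqrt p$, let $j$ be the number of positive coordinates of $\eta$, and set
\[
\mu=\eta^\top(\xi+\eta)=\frac{H_rY(t_r)}{\theta},\qquad
K_p=\frac{2^{(p+1)/2}\,\Gamma(\frac{p+1}2)\,e^{p/2}}{p^{(p-1)/2}},\qquad
\Omega=K_p\,\frac{e^{-\mu}\mu^{p+1-j}}{(p+1-j)!}.
\]
We put $\Omega=0$ if $\mu\le0$ or $j>p+1$.
Stirling's formula gives $K_p\sim2\sqrt{\pi p}$.
The other factor in $\Omega$ is a Poisson probability, so for $\mu>0$,
\begin{equation}\label{eq:weight}
\Omega\le C\sqrt p\,\min\{1,\mu^{-1/2}\}.
\end{equation}

\begin{lemma}\label{lem:density}
For $r=\sqrt p$ and every Borel set $E\subset\R^2$,
\[
\PP\big(\hat H>0,\ (\hat H,\hat g)\in E\big)=\E\big[\Omega\,\mathbf 1\{(H_r,g_r)\in E\}\big].
\]
\end{lemma}

\begin{proof}
Fix an index set $A$ that meets both groups.
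Let $T_A$ be the space of vectors supported on $A$ that sum to zero on each group.
Its dimension is $q=|A|-2$.
Let $\lambda_0\in P_\theta$ have support $A$ and be constant on $A\cap S$ and on $A\cap L$.
Then $e_0=\lambda_0/\|\lambda_0\|$ is orthogonal to $T_A$.

Call a pair $(\lambda,v)$ \emph{admissible} if $\lambda\in P_\theta$ has support $A$ and $v\in\R^n$ attains its group minima at every index of $A$.
Such a pair has coordinates $(\beta,R,\zeta)$ defined by
\[
\lambda=\|\lambda_0\|(e_0+\beta),\qquad v=Re_0+\zeta,\qquad
\beta\in T_A,\quad R\in\R,\quad \zeta\in(T_A\oplus\R e_0)^\perp.
\]
The height of the group minima of $v$ is $\lambda^\top v=\|\lambda_0\|R$.
Write $\phi=(1+\|\beta\|^2)^{-1/2}$ and $\ell=p-q$, and let $\varphi(\zeta)$ be the standard normal density on $(T_A\oplus\R e_0)^\perp$.

\emph{The matrix problem.}
Almost surely $G^\top$ has rank $\min(p,q)$ on every $T_A$.
If a minimizer $\hat\lambda$ has support $A$, then $G^\top\hat\lambda\perp G^\top T_A$, so $\hat H>0$ forces $\ell\ge1$.
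In that case $G^\top$ is injective on $T_A$.
Applying this to the midpoint of two minimizers shows that $\hat\lambda$ is unique when $\hat H>0$.

Now let $\ell\ge1$.
Let $\lambda$ minimize $\|G^\top\lambda\|$ over the affine space $\lambda_0+T_A$, and let $v=GG^\top\lambda/\|G^\top\lambda\|$.
Up to a null set, this pair is admissible exactly when $\hat H>0$ and $\hat\lambda$ has support $A$, and it then equals $(\hat\lambda,G\hat u)$.

Let $G_A$ be the $p\times q$ matrix of $G^\top$ on $T_A$ in an orthonormal basis.
Then $-\beta$ is the least-squares coefficient of the independent standard normal vector $G^\top e_0$ on $G_A$, and $R$ is the norm of the residual.
The unit residual is independent of the restriction of $G^\top$ to $(T_A\oplus\R e_0)^\perp$.
So, given $G_A$, the three coordinates are independent, with $\beta\sim\cN(0,(G_A^\top G_A)^{-1})$, $R\sim\chi_\ell$, and $\zeta$ standard normal.
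The unconditional density of $\beta$ is
\[
(2\pi)^{-q/2}\,\E\Big[\det(G_A^\top G_A)^{1/2}e^{-\|G_A\beta\|^2/2}\Big]
=(2\pi)^{-q/2}\phi^{p+1}\prod_{i=0}^{q-1}\E\chi_{p-i}
=\frac{\Gamma(\frac{p+1}2)}{\pi^{q/2}\,\Gamma(\frac{\ell+1}2)}\,\phi^{p+1}.
\]
For the first equality, rotate $\beta$ onto the first axis, rescale the first column of $G_A$ by $\phi$, and apply Gram--Schmidt.
Now multiply by the densities of $R$ and $\zeta$, and use $\Gamma(\frac\ell2)\Gamma(\frac{\ell+1}2)=2^{1-\ell}\sqrt\pi\,(\ell-1)!$.
The joint density on $R>0$ is
\begin{equation}\label{eq:dens1}
(2\pi)^{-(q+1)/2}\,2^{(p+1)/2}\,\Gamma\big(\tfrac{p+1}2\big)\,\phi^{p+1}\,\frac{R^{\ell-1}}{(\ell-1)!}\,e^{-R^2/2}\varphi(\zeta).
\end{equation}

\emph{The vector problem.}
The map $\xi\mapsto(\eta/\sum_i\eta_i,\ \xi+\eta)$ is a bijection from the set of $\xi$ for which $\eta$ has support $A$ onto the admissible pairs.
Its inverse is
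\[
\xi=v-r\lambda/\|\lambda\|=-r\phi\beta+(R-r\phi)e_0+\zeta.
\]
The Jacobian matrix is block triangular, with absolute determinant $r^q\phi^{q+2}$.
Also $\mu=r\phi R$ and $\|\xi\|^2=r^2+R^2-2\mu+\|\zeta\|^2$.
So the density on admissible coordinates is
\begin{equation}\label{eq:dens2}
(2\pi)^{-(q+1)/2}\,r^q\phi^{q+2}\,e^{-r^2/2+\mu}\,e^{-R^2/2}\varphi(\zeta).
\end{equation}
The ratio of \eqref{eq:dens1} to \eqref{eq:dens2} is $K_pe^{-\mu}\mu^{\ell-1}/(\ell-1)!$.
This equals $\Omega$, because $\ell-1=p+1-j$.
In both problems the height and gap are the same functions of $v$.
Summing over $A$ proves the lemma.
\end{proof}

\subsubsection{The deterministic margins}

We have $\psi_2'=2\psi_1$ and $\psi_1'=\Phi$.
Integration preserves log-concavity, so $\psi_1$ and $\psi_2$ are log-concave.
For $b\ge0$ we have $b\le\psi_1(b)\le b+1$, $\ b^2\le\psi_2(b)\le b^2+1$, and $\psi_1'(b)\ge1/2$.

Define $\sigma(b)$ by $m\psi_1(\sigma(b))=\kappa k\psi_1(b)$.
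Let $\bar H(b)$ and $\bar g(b)$ be the height and gap of $(\sigma(b),b)$, and let
\[
\bar N(s,t)=\big(m\psi_2(s)+k\psi_2(t)\big)^{1/2},\qquad \bar r(b)=\bar N(\sigma(b),b).
\]

\begin{lemma}\label{lem:curve}
If $k/n<\theta$, then $\bar g$ is positive and nondecreasing, $\theta\le\bar H'\le1$, and $\bar r$ is strictly increasing.
The system \eqref{eq:crit} has a unique solution, with $t_*\ge2$ and $D=\bar r(t_*)^2$.
If $k/n\le\theta-\gamma$, then also $t_*\asymp g_*\asymp\sqrt\Lambda$ and $D\asymp k\Lambda$, and for all $b\ge1$,
\[
kb^2\le\bar r(b)^2\le Ckb^2,\qquad \bar r'(b)\asymp\sqrt k,\qquad \bar g(b)\ge cb.
\]
\end{lemma}

\begin{proof}
Put $\omega=m/(\kappa k)=1+(\theta n-k)/((1-\theta)k)$.
Since $\omega>1$, we have $\sigma(b)<b$.
By log-concavity,
\[
\sigma'(b)=\frac{(\Phi/\psi_1)(b)}{(\Phi/\psi_1)(\sigma(b))}\in(0,1].
\]
This gives the monotonicity claims.
The product $\bar H\bar g$ is nonpositive until $\bar H$ vanishes, and then it increases strictly to infinity.
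So it equals $2$ exactly once, and $t_*\ge2$ by \eqref{eq:basic}.

Let $k/n\le\theta-\gamma$.
Then $1<\kappa\le1/\gamma$, $\ n/k>2$, and $1+\gamma n/k\le\omega\le n/k$.
Hence $\log\omega\asymp\Lambda\ge\log2$.
The function $u\mapsto\log(\psi_1(0)/\psi_1(-u))$ is continuous and strictly increasing, vanishes at $0$, and is asymptotic to $u^2/2$.
It equals $\log\omega$ at $u=-\sigma(0)$, so $\bar g(0)=-\sigma(0)\asymp\sqrt\Lambda$.
Therefore
\[
2t_*\ge g_*\ge c\sqrt\Lambda,\qquad
\theta t_*=H_*-(1-\theta)s_*\le2/g_*-\sigma(0)\le C\sqrt\Lambda.
\]

Let $b\ge1$.
The ratio $\psi_2/\psi_1$ is nondecreasing, so $m\psi_2(\sigma(b))\le\kappa k\psi_2(b)$.
This gives the bounds on $\bar r$, hence those on $D$ and on $\bar r'=k\psi_1(b)(1+\kappa\sigma')/\bar r$.
Finally, $\sigma(b)\le\psi_1(\sigma(b))\le(b+1)/(1+2\gamma)$.
So $\bar g(b)\ge\max\{\gamma b-1,\bar g(0)\}\ge cb$.
\end{proof}

\subsubsection{Concentration of the auxiliary margins}

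The next bound does not depend on $m$. This is what makes Theorem~\ref{thm:main} uniform in the imbalance.

\begin{lemma}\label{lem:conc}
Let $k/n\le\theta-\gamma$, $\ b\ge1$, $\ a=\sigma(b)$, and $r=\bar r(b)$. Then
\begin{align*}
\PP(s_r\ge a+h)+\PP(t_r\ge b+h)&\le Ce^{-ckh^2}&&\text{for all }h>0,\\
\PP(s_r\le a-h)+\PP(t_r\le b-h)&\le Ce^{-ckh^2}&&\text{for }0<h\le b.
\end{align*}
\end{lemma}

\begin{proof}
Define $a'>a$ by $m(\psi_2(a')-\psi_2(a))=khb/2$.
Each row of the table gives a test point $(s',t')$ and a number $b'$.
Write $x_0=\kappa k\psi_1(b')$.
\begin{center}
\begin{tabular}{lllll}
\toprule
Goal & $(s',t')$ & $b'$ & \multicolumn{2}{l}{Sufficient inequalities}\\
\midrule
$s_r<a+h$ & $(a+h,\ b)$ & $b+h/4$ & $N(s',t')>r$ & $X(s')>x_0>\kappa Y(t')$\\
$t_r<b+h$ & $(a-h/(2\kappa),\ b+h)$ & $b+h/2$ & $N(s',t')>r$ & $X(s')<x_0<\kappa Y(t')$\\
$s_r>a-h$ & $(a-h,\ b-h/8)$ & $b-h/4$ & $N(s',t')<r$ & $X(s')<x_0<\kappa Y(t')$\\
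$t_r>b-h$ & $(a',\ b-h)$ & $b-h/2$ & $N(s',t')<r$ & $X(s')>x_0>\kappa Y(t')$\\
\bottomrule
\end{tabular}
\end{center}
To see sufficiency, suppose the inequalities of a row hold and its goal fails.
Then $X(s_r)=\kappa Y(t_r)$ and the last column force $(s_r,t_r)\ge(s',t')$ coordinatewise in rows 1 and 2, and $(s_r,t_r)\le(s',t')$ in rows 3 and 4.
Either conclusion contradicts $N(s_r,t_r)=r$.
It remains to show that each inequality fails with probability at most $Ce^{-ckh^2}$.

\emph{The inequalities for $Y$.}
The variable $Y(t')$ is $\sqrt k$-Lipschitz in $\xi$ and has mean $k\psi_1(t')$.
In every row $t',b'\ge0$ and $|t'-b'|\ge h/8$.
So the mean is at least $kh/16$ away from $x_0/\kappa$, on the required side, and Gaussian concentration applies.

\emph{The inequalities for $N$.}
The variable $N(s',t')$ is $1$-Lipschitz in $\xi$ and has second moment $\bar N(s',t')^2$.
Its mean is therefore within $1$ of $\bar N(s',t')$.
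So it suffices that $\bar N(s',t')$ is at least $c\sqrt k\,h$ away from $r$, on the required side.

The function $\bar N$ is convex, since it is the $L^2$ norm of a vector of nonnegative convex functions.
Its gradient at $(a,b)$ is $(k\psi_1(b)/r)(\kappa,1)$, and $k\psi_1(b)/r\ge c\sqrt k$.
This settles rows 1 and 2.
For $0\le u\le b$ we have $\psi_2(b)-\psi_2(b-u)\ge b^2-(b-u)^2\ge ub$.
So in rows 3 and 4, $r^2-\bar N(s',t')^2\ge khb/8$.
Dividing by $2r\le C\sqrt k\,b$ settles these rows.

\emph{The inequalities for $X$.}
We first show that for all real $u$ and $\tau$,
\begin{equation}\label{eq:mgf}
\log\E e^{\tau(u+Z)_+}\le\int_0^\tau\psi_1(u+x)\,dx.
\end{equation}
Tilt the law of $Z$ by $e^{\tau(u+Z)_+}$.
Relative to $\cN(\tau,1)$, the tilted law has density proportional to $e^{\tau((u+x)_+-x)}$, and $(u+x)_+-x$ is nonincreasing in $x$.
So the tilted law is stochastically smaller than $\cN(\tau,1)$ for $\tau\ge0$ and larger for $\tau\le0$.
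The $\tau$-derivative of the left side of \eqref{eq:mgf} is the tilted mean of $(u+Z)_+$.
It is thus at most $\psi_1(u+\tau)$ for $\tau\ge0$ and at least that for $\tau\le0$.
Integrating proves \eqref{eq:mgf}.

For $u<v$ put $I=m\int_u^v\psi_1$.
Chernoff's bound with $\tau=\pm(v-u)$ gives
\[
\PP(X(u)\ge x_0)\le e^{-[(v-u)x_0-I]},\qquad \PP(X(v)\le x_0)\le e^{-[I-(v-u)x_0]}.
\]
Since $a<b$, log-concavity gives $m\psi_1(a+x)\ge\kappa k\psi_1(b+x)$ for $x\ge0$, and the reverse for $x\le0$.
In rows 1, 2 and 3, take $(u,v)$ to be $(a+h/2,a+h)$, $(a-h/(2\kappa),a)$ and $(a-h,a-h/2)$.
The relevant brackets are then at least
\[
\tfrac{\kappa kh}2\big[\psi_1(b+\tfrac h2)-\psi_1(b+\tfrac h4)\big],\qquad
\tfrac{kh}2\big[\psi_1(b+\tfrac h2)-\psi_1(b)\big],\qquad
\tfrac{\kappa kh}2\big[\psi_1(b-\tfrac h4)-\psi_1(b-\tfrac h2)\big],
\]
and each of these is at least $kh^2/16$.
In row 4, take $(u,v)=(a,a')$.
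Then $I=khb/4$ and $I\ge(a'-a)\kappa k\psi_1(b)$, so
\[
I-(a'-a)x_0\ge I\Big(1-\frac{\psi_1(b-h/2)}{\psi_1(b)}\Big)\ge\frac{khb}4\cdot\frac{h/4}{2b}=\frac{kh^2}{32}.\qedhere
\]
\end{proof}

\subsection{The threshold for shortcut learning}

We first derive the corollaries from Theorem~\ref{thm:main} and then prove the theorem.

\begin{proof}[Proof of Corollary~\ref{cor:prop}]
We have $k/n\to1-\rho$ in probability, and $\theta-(1-\rho)$ has the sign of $B^2(2\rho-1)-1$.
If this sign is negative, apply part (b) conditionally on $k$.
If it is positive, note that $\bar H\bar g$ depends continuously on $k/n$ and crosses $2$ strictly.
So $t_*$ and $D/n$ are continuous in $k/n$, and $D/n\to\tau_*$ in probability.
For $\tau\ne\tau_*$ this gives $|\sqrt d-\sqrt D|\to\infty$ in probability, and part (a) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
Take $\gamma=\theta/2$.
By Lemma~\ref{lem:curve}, $t_*\asymp\sqrt\Lambda$ and $H_*=2/g_*\to0$.
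So $s_*=-t_*/\kappa+o(1)\to-\infty$.
Taking logarithms in the first equation of \eqref{eq:crit} gives $s_*^2\sim2\Lambda$.
Since $\psi_2/\psi_1$ is nondecreasing, $m\psi_2(s_*)\le Cm\psi_1(s_*)\le Ckt_*$.
Hence $D\sim kt_*^2\sim2\kappa^2k\Lambda$.
As $D\to\infty$, part (a) gives the two limits.
\end{proof}

The proof of part (a) uses two more lemmas, proved in Appendices~\ref{app:height} and~\ref{app:gap}.
Put $\Delta=|\sqrt p-\sqrt D|$ and $\alpha=\Delta/\sqrt k$.
Both lemmas assume $k/n\le\theta-\gamma$, $\ \Delta\ge1$, and $\sqrt p=\bar r(b)$ for some $b\ge1$.

\begin{lemma}\label{lem:height}
There is $c_1=c_1(\gamma)>0$ such that, with $\varepsilon=c_1\alpha$,
\[
\PP(\hat H<H_*+\varepsilon)\le Ce^{-c\Delta^2}\ \text{ if }p>D,\qquad
\PP(\hat H>(H_*-\varepsilon)_+)\le Ce^{-c\Delta^2}\ \text{ if }p<D.
\]
\end{lemma}

\begin{lemma}\label{lem:gap}
With the same $\varepsilon$, let
\[
E=\begin{cases}
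\{(H,g):H\ge H_*+\varepsilon,\ Hg\le2\}&\text{if }p>D,\\
\{(H,g):0<H\le H_*-\varepsilon,\ Hg>2\}&\text{if }p<D.
\end{cases}
\]
Then $\PP(\hat H>0,\ (\hat H,\hat g)\in E)\le Ce^{-c\Delta^2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The bounds on $D$ are in Lemma~\ref{lem:curve}.
The probability bounds hold trivially when $|\sqrt d-\sqrt D|\le2$, after enlarging $C$.
Since $|\sqrt d-\sqrt p|<1$, it suffices to prove them with $p$ in place of $d$ and with $\Delta\ge1$.

Suppose first that $\sqrt p\ge\bar r(1)$.
The unwanted event is $\cE^c$ if $p>D$ and $\cE$ if $p<D$.
By Lemma~\ref{lem:reduce}, it lies in the union of the events bounded in Lemmas~\ref{lem:height} and~\ref{lem:gap}.

Suppose instead that $r=\sqrt p<r_0=\bar r(1)$.
Then $p<D$, because $t_*\ge2$.
Lemmas~\ref{lem:reduce} and~\ref{lem:density}, together with \eqref{eq:basic}, \eqref{eq:weight} and monotonicity in $r$, give
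\[
\PP(\cE)\le C\sqrt p\;\PP(H_r>0,\ t_r\ge2)\le C\sqrt D\;\PP(H_{r_0}>0,\ t_{r_0}\ge2).
\]
On the last event, one of $s_{r_0}-\sigma(1)$ and $t_{r_0}-1$ is at least $h=\max\{1,-\bar H(1)\}$.
By Lemma~\ref{lem:curve}, $\bar H(1)\le H_*-\theta(t_*-1)\le C-c\sqrt\Lambda$, so $h\ge c\sqrt\Lambda$.
Lemma~\ref{lem:conc} now gives $\PP(\cE)\le C\sqrt D\,e^{-cD}$.
This suffices because $\Delta^2\le D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $r=\sqrt p$ and $Q(t)=\theta X(t)-(1-\theta)Y(t)$.
If $H_r>0$ and $H_rg_r>2$, then $t_r\ge2$ and $s_r<t_r$, and \eqref{eq:aux} gives $Q(t_r)\ge0$.
By Lemmas~\ref{lem:reduce} and~\ref{lem:density} and \eqref{eq:weight}, it suffices to show that these three inequalities hold together with probability at most $Ce^{-c(n+p)}$.
Put $b_0=\max\{2,\frac12\sqrt{p/n}\}$ and $b_i=b_0+i\gamma$ for integers $i\ge0$.

Suppose $t_r\ge b_0$.
Since $Q$ is $n$-Lipschitz in $t$, some $i$ has $Q(b_i)\ge-\gamma n\ge-\gamma nb_i/2$.
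But $\E Q(b_i)=(\theta n-k)\psi_1(b_i)\le-\gamma nb_i$, and $Q(b_i)$ is $\sqrt n$-Lipschitz in $\xi$.
So this case has probability at most
\[
\sum_{i\ge0}e^{-\gamma^2nb_i^2/8}\le Ce^{-cnb_0^2}\le Ce^{-c(n+p)}.
\]

Suppose $2\le t_r<b_0$.
Then $p>16n$, and $\sqrt p=N(s_r,t_r)\le t_r\sqrt n+\|\xi\|\le\sqrt p/2+\|\xi\|$.
Hence $\|\xi\|\ge\sqrt n+\sqrt p/4$.
This has probability at most $e^{-p/32}\le e^{-c(n+p)}$.
\end{proof}

\subsection{Bounding the height}\label{app:height}

\begin{proof}[Proof of Lemma~\ref{lem:height}]
Let $r_1=(\sqrt p+\sqrt D)/2=\bar r(b_1)$.
The number $b_1$ lies between $b$ and $t_*$, so $b_1\ge1$.
Since $\bar r'\le C\sqrt k$ on $[1,\infty)$ and $\bar H'\ge\theta\ge\gamma$, we can fix $c_1$ so that $|\bar H(b_1)-H_*|\ge2\varepsilon$.
The difference $\bar H(b_1)-H_*$ has the sign of $p-D$.
Lemma~\ref{lem:cgmt} and the monotonicity of $H_r$ bound the two probabilities by
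\begin{align*}
&2\,\PP(\chi<r_1)+2\,\PP(H_{r_1}\le\bar H(b_1)-\varepsilon)&&\text{if }p>D,\\
&2\,\PP(\chi>r_1)+2\,\PP(H_{r_1}\ge\bar H(b_1)+\varepsilon)&&\text{if }p<D.
\end{align*}
The terms involving $\chi$ are at most $Ce^{-c\Delta^2}$, because $|r_1-\sqrt p|=\Delta/2$.
The height is a convex combination of the two margins, so Lemma~\ref{lem:conc} bounds the other terms by $Ce^{-ck\varepsilon^2}\le Ce^{-c\Delta^2}$.
Its lower-tail bound applies when $p>D$ because then $2\varepsilon\le\bar H(b_1)\le b_1$.
\end{proof}

\subsection{Bounding the gap}\label{app:gap}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
We may assume that $E$ is nonempty.
We claim that $\Delta^2\le Cp$, and that every pair $(s,t)$ with $(H,g)\in E$ satisfies
\begin{equation}\label{eq:far}
|g-\bar g(b)|\ge cb\min\{1,\alpha\},\qquad H\ge1/\max\{b,t\}.
\end{equation}
Recall that $H_*g_*=2$, $\ g_*\ge c$, and $\bar g(b)\ge cb$.

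If $p>D$, then $\Delta^2\le p$ and $b>t_*$.
So $H\ge H_*\ge1/t_*\ge1/b$ by \eqref{eq:basic}, and
\[
g\le\frac2{H_*+\varepsilon}=\frac{g_*}{1+\varepsilon g_*/2}\le\frac{\bar g(b)}{1+c\alpha}.
\]
If $p<D$, then $E\ne\emptyset$ forces $\varepsilon<H_*\le C$, so $\Delta^2\le Ck\le Cp$.
Here $H\ge1/t$ by \eqref{eq:basic}.
Since $b<t_*$,
\[
g>\frac2{H_*-\varepsilon}\ge g_*(1+\varepsilon g_*/2)\ge\bar g(b)(1+c\alpha).
\]
This proves the claim.

Take $r=\sqrt p$, and let $\cG$ be the event that $|t_r-b|\le b/2$ and $\frac1k\sum_L\xi_i\le b/4$.
Lemma~\ref{lem:conc} and $kb^2\asymp p$ give $\PP(\cG^c)\le Ce^{-cp}$.
On $\cG$ we have $Y(t_r)\ge\sum_L(t_r-\xi_i)\ge kb/4$.
If also $(H_r,g_r)\in E$, then $H_r\ge2/(3b)$.
Hence $\mu\ge k/3$, and $\Omega\le C\sqrt{p/k}$ by \eqref{eq:weight}.

By \eqref{eq:far} and Lemma~\ref{lem:conc}, $\PP((H_r,g_r)\in E)\le C\exp(-cp\min\{1,\alpha^2\})$.
So Lemma~\ref{lem:density} gives
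\[
\PP\big(\hat H>0,\ (\hat H,\hat g)\in E\big)\le C\sqrt{p/k}\;e^{-c\Delta^2p/k}+C\sqrt p\;e^{-cp}.
\]
Both $\Delta^2$ and $p/k$ are at least $1$, so $\Delta^2p/k\ge(\Delta^2+p/k)/2$.
Together with $\Delta^2\le Cp$, this bounds each term by $Ce^{-c\Delta^2}$.
\end{proof}

\subsection{The Gaussian profile of the transition}\label{app:profile}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Here $\Lambda\asymp1$.
By Lemma~\ref{lem:curve}, $s_*$ and $t_*$ are bounded, $H_*\asymp g_*\asymp1$, and $M\asymp A_2\asymp D\asymp n$.
Also $A_1\ge0$, because $(1-\theta)J_L/(\theta J_S)=\sigma'(t_*)\le1$.
So $\nu$ is bounded and $V\le Cn$.
Put $J=J_S+J_L$.
The identity $\psi_2(u)=u\psi_1(u)+\Phi(u)$ gives
\[
\mu_*:=D-J=MH_*\asymp n.
\]

\emph{Covariances.}
For $u\in\R$ let $f_u(x)=(u-x)_+$ and $T_u(x)=xf_u(x)+\mathbf 1\{x<u\}$, so that $T_u=xf_u-f_u'$.
Define
\[
U=\theta X(s_*)-(1-\theta)Y(t_*),\qquad
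W=N(s_*,t_*)^2-D-\nu U,\qquad
T=\sum_ST_{s_*}(\xi_i)+\sum_LT_{t_*}(\xi_i).
\]
Gaussian integration by parts \citep{stein} gives, with all functions evaluated at $Z$,
\[
\E T_u=0,\qquad \E T_u^2=\psi_2(u)+\Phi(u),\qquad \E[T_uf_u]=-\psi_1(u),\qquad \E[T_uf_u^2]=-2\psi_2(u).
\]
The first equation of \eqref{eq:crit} then gives $\E U=\Cov(T,U)=0$.
So $W$ and $T$ are centered, and
\begin{equation}\label{eq:cov}
\Var W=V+2D,\qquad \Var T=D+J,\qquad \Cov(W,T)=-2D.
\end{equation}
By Cauchy--Schwarz, $V\ge4D^2/(D+J)-2D\ge\mu_*\ge cn$.

\emph{Reduction to the window.}
It suffices to prove convergence along every sequence of parameters for which $k/n,\theta,s_*,t_*$ converge and $(d-D)/\sqrt V\to x\in[-\infty,\infty]$.
If $x$ is infinite, then $|\sqrt d-\sqrt D|\to\infty$ and Theorem~\ref{thm:main} applies.
So let $x$ be finite and take $r=\sqrt p$.
Then $r=\bar r(b)$ with $b=t_*+O(n^{-1/2})$.
By Lemma~\ref{lem:conc}, $(s_r,t_r)=(s_*,t_*)+O_P(n^{-1/2})$.

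\emph{Linearizing the event.}
The partial derivatives of $N^2$ are $2X$ and $2Y$, and the derivatives of $X$ and $Y$ count the $\xi_i$ below their arguments.
By monotonicity and the law of large numbers, between $(s_*,t_*)$ and $(s_r,t_r)$ these four derivatives are uniformly within $o_P(n)$ of $2(1-\theta)M$, $2\theta M$, $J_S$ and $J_L$.
Substituting $s=H-\theta g$ and $t=H+(1-\theta)g$ in \eqref{eq:aux} gives
\begin{align*}
p&=N(s_*,t_*)^2+2M(H_r-H_*)+o_P(\sqrt n),\\
0&=U+A_1(H_r-H_*)-A_2(g_r-g_*)+o_P(\sqrt n).
\end{align*}
Solving these equations and expanding the product $H_rg_r$ yields
\begin{equation}\label{eq:lin}
H_rg_r-2=\frac{g_*A_2+H_*A_1}{2MA_2}\,\big(p-D-W+o_P(\sqrt n)\big).
\end{equation}

\emph{Approximating the weight.}
Let $T'$ be $T$ with $(s_r,t_r)$ in place of $(s_*,t_*)$.
Since $\mu=p+\eta^\top\xi$, we have $(p+1-j)-\mu=1-T'$.
For $u$ in a bounded interval, $T_u$ is the sum of a half-line indicator and a function that is $|x|$-Lipschitz in $u$.
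These functions therefore form a Donsker class \citep[Examples 19.6 and 19.7]{vdv}.
They are centered and continuous in $u$ in $L^2$, so asymptotic equicontinuity of the empirical process gives $T'=T+o_P(\sqrt n)$.
Also $\mu=H_rY(t_r)/\theta=\mu_*(1+o_P(1))$.
Stirling's formula now gives
\begin{equation}\label{eq:tilt}
\Omega=\sqrt{2D/\mu_*}\;e^{-T^2/(2\mu_*)}+o_P(1).
\end{equation}
By Lemma~\ref{lem:conc}, outside an event of probability $Ce^{-cn}$ we have $H_r\ge H_*/2$, $\ t_r\ge1$, and $\frac1k\sum_L\xi_i\le1/2$.
These imply $\mu\ge cn$ and so $\Omega\le C$.
Since always $\Omega\le C\sqrt n$, the weights are uniformly integrable.

\emph{Concluding the proof.}
By the central limit theorem, $(W,T)/\sqrt n$ converges to a centered Gaussian pair whose first coordinate has positive variance.
Lemmas~\ref{lem:reduce} and~\ref{lem:density}, with \eqref{eq:lin} and \eqref{eq:tilt}, give
\[
\PP(\cE)=\E\Big[\sqrt{2D/\mu_*}\;e^{-\tilde T^2/(2\mu_*)}\,\mathbf 1\{\tilde W<p-D\}\Big]+o(1),
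\]
where $(\tilde W,\tilde T)$ is centered Gaussian with the covariances \eqref{eq:cov}.
Because $\Var\tilde T+\mu_*=2D$, the factor in front of the indicator has mean one.
Under the law tilted by this factor, $\tilde W$ is centered Gaussian with variance
\[
\Var\tilde W-\frac{\Cov(\tilde W,\tilde T)^2}{\Var\tilde T+\mu_*}=(V+2D)-\frac{4D^2}{2D}=V.
\]
Hence $\PP(\cE)\to\Phi(x)$.
\end{proof}

\end{document}
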